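# A short convergence proof for a feasible directions method combining feasibility with descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for Hu's gradient projection method. If the problem functions are continuously differentiable and the active constraint gradients are linearly independent at every feasible point, then the method stops at a KKT point or all its accumulation points are KKT points. The proof follows a single scalar, a KKT residual which also controls the line search, and takes no limit of search directions. The iterates need not be bounded. We also show that Hu's simplified algorithm for linear constraints can converge to a non-KKT point, and we give a variant which converges under the assumptions above.

**Key words.** Inequality constrained optimization, Feasible directions method, Gradient projection, KKT residual, Global convergence

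## 1. Introduction

The gradient projection method goes back to Rosen [1,2]. Its convergence is delicate because the direction jumps when the set of constraints in use changes, and Wolfe [3] showed that such jumps can lead a gradient method to a nonoptimal point. With nonlinear constraints, the direction must also be turned into the feasible set. Herskovits [4] and Panier and Tits [5] did this by modifying a descent direction. Hu [6] proposed an explicit method of this kind with one projection matrix per iteration, and her main theorem [6, Theorem 2] states that its accumulation points are KKT points.

The proof in [6] is the only one we know for this method. It fixes two index sets along a subsequence, passes to a limit direction, repeats the analysis of the direction at the limit point, and transfers the result back to the iterates. Two of its lemmas are referred to analogous results of Gao, He and Wu [7]. The passage to the limit [6, (13)] is justified by continuity, but the direction is discontinuous even for a fixed index set, and that relation can fail (Section 5).

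In this paper, the limit direction is dispensed with. We work with the predicted decrease $\sigma$ of the projected direction and use two facts. First, $\sigma$ is a continuous function of the point and its multiplier estimate, and this function vanishes exactly at KKT pairs. Second, the search direction improves the linearized objective, and satisfies every linearized working constraint, with a margin proportional to $\sigma$. The line search therefore drives $\sigma$ to zero along every convergent subsequence, which proves the theorem. The algorithm is unchanged, no outside lemma is used, and the boundedness assumption of [6] is dropped.

Several ingredients are known. Theorem 1(1) below, including the expression for $\sigma$, is in [6], where only the sign of $\sigma$ is used. Lemma 1 is the property of the working set for which [6] refers to [7]. Proving convergence from a locally uniform decrease is classical; see Polak [8]. Measuring a direction by the linearized constraint values is the idea of Topkis and Veinott [9], and residuals of the optimality conditions are used in the recent analyses [10,11] of methods of their type. Those methods solve subproblems and are analyzed for Lipschitz gradients, so their results do not cover Hu's method. Our contribution is the second estimate in (8) and the shorter argument that it permits.

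## 2. Description of Algorithm

The problem is

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{1}$$

with $f_j:R^n\to R$. Write $g_j=\nabla f_j$, let $X$ be the feasible set, and let $I(x)=\{j\in I\mid f_j(x)=0\}$. The following hypotheses are in force throughout.

**A1:** $X\ne\emptyset$.

**A2:** $f_0,\dots,f_m$ are of class $C^1$.

**A3:** At each $x\in X$, the gradients $g_j(x)$, $j\in I(x)$, are linearly independent.

When no argument is shown, functions are evaluated at the current point $x\in X$. For a working set $L\subseteq I$ with linearly independent gradients, put

$$A=(g_j,\ j\in L),\quad Q=(A^TA)^{-1}A^T,\quad P=E_n-AQ,\quad u=-Qg_0,\tag{2}$$

$$v_j=\begin{cases}-f_j,&u_j>0,\\ u_j,&u_j\le 0,\end{cases}\quad (j\in L),\qquad d_0=-Pg_0+Q^Tv,\qquad d_1=-\|d_0\|Q^Te,\tag{3}$$

$$q=(1-\tau)d_0+\tau d_1,\qquad \tau=\begin{cases}1,&g_0^Td_1\le\theta g_0^Td_0,\\[1mm] \dfrac{(1-\theta)g_0^Td_0}{g_0^T(d_0-d_1)},&\text{otherwise.}\end{cases}\tag{4}$$

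Here $E_n$ is the identity matrix and $e=(1,\dots,1)^T$. If $L=\emptyset$, we take $\det(A^TA)=1$, $P=E_n$ and $Q^Tv=Q^Te=0$.

The following is Algorithm A of [6], with its Steps 1–3 written as one step. The symbols $\pi_j$ and $J_k$ of [6] are read as $u_j$ and the working set.

**Algorithm A**

**Step 0:** Take $x^1\in X$ and $\varepsilon_0,\alpha,\theta\in(0,1)$. Put $k=1$.

**Step 1:** At $x=x^k$, find the first $\varepsilon$ among $\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$ for which the set $L=\{j\in I\mid f_j\ge-\varepsilon\}$ gives $\det(A^TA)\ge\varepsilon$.

**Step 2:** With this $L$, form $d_0$. If $d_0=0$, stop. If not, form $q$.

**Step 3:** Let $\lambda_k$ be the first $\lambda$ among $1,\frac12,\frac14,\dots$ for which

$$f_0(x+\lambda q)\le f_0+\alpha\lambda g_0^Tq,\tag{5}$$

$$f_j(x+\lambda q)\le 0,\quad j\in I.\tag{6}$$

**Step 4:** Put $x^{k+1}=x^k+\lambda_kq$, increase $k$ by one, and return to Step 1.

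All quantities in Steps 1–3 depend only on the current point, so we regard them as functions of $x\in X$. An index $k$ denotes the value at $x^k$. We extend $u$ to $R^m$ by zeros outside $L$ when convenient.

## 3. Global Convergence of Algorithm

For $x\in X$ and $\mu\in R^m$, define

$$R(x,\mu)=\Big\|g_0+\sum_{j\in I}\mu_jg_j\Big\|^2+\sum_{j\in I}\Big(\min\{\mu_j,0\}^2+\max\{\mu_j,0\}\,|f_j|\Big).\tag{7}$$

This function is continuous and nonnegative. It vanishes exactly when $x$ is a KKT point with multiplier $\mu$.

**Lemma 1** For each $x^*\in X$ there are $\bar\varepsilon>0$ and a closed ball $B$ centered at $x^*$ such that Step 1 ends with $\varepsilon\ge\bar\varepsilon$ at every point of $U=X\cap B$. Moreover, $Q,u,d_0,d_1$ are bounded on $U$.

**Proof** Let $G=(g_j,\ j\in I(x^*))$. By A3, we can take $\bar\varepsilon=2^{-i}\varepsilon_0$ so small that, at $x=x^*$,

$$\det(G^TG)>\bar\varepsilon,\qquad f_j>-\bar\varepsilon\ \ (j\in I(x^*)),\qquad f_j<-\bar\varepsilon\ \ (j\notin I(x^*)).$$

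These strict inequalities persist on a ball $B$. On $U$, the trial value $\bar\varepsilon$ thus selects the set $I(x^*)$ and passes the test. So Step 1 ends with $\det(A^TA)\ge\varepsilon\ge\bar\varepsilon$. Cramer's rule now bounds $(A^TA)^{-1}$ on $U$, and the other bounds follow from (2) and (3). ∎

**Theorem 1** Let $x\in X$ and $\sigma=-g_0^Td_0$.

(1). We have $\sigma=R(x,u)$. Further, $d_0=0\iff\sigma=0\iff x$ is a KKT point.

(2). If $\sigma>0$, then $0<\tau\le1$ and, with $M=\|g_0\|(1+\|Q^Te\|)$,

$$g_0^Tq\le-\theta\sigma,\qquad f_j+g_j^Tq\le-\frac{(1-\theta)\sigma}{M}\quad(j\in L).\tag{8}$$

**Proof** (1). Since $P$ is an orthogonal projector and $Pg_0=g_0+Au$,

$$\sigma=\|g_0+Au\|^2+u^Tv=R(x,u).$$

So $d_0=0$ implies $\sigma=0$, which implies that $x$ is a KKT point. Conversely, a KKT multiplier $\mu$ vanishes outside $I(x)\subseteq L$, so $g_0=-A\mu$. Then $Pg_0=0$ and $u=\mu$, whence $v=0$ and $d_0=0$.

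(2). Put $s=g_0^T(d_1-d_0)$. The two cases of (4) combine into

$$\tau=\frac{(1-\theta)\sigma}{\max\{(1-\theta)\sigma,\ s\}}\in(0,1].$$

Hence $g_0^Tq=-\sigma+\tau s\le-\theta\sigma$. By the Cauchy–Schwarz inequality, the denominator is at most $M\|d_0\|$, so $\tau\|d_0\|\ge(1-\theta)\sigma/M$. Finally, $A^TP=0$ and $A^TQ^T$ is the identity. As $v_j\le-f_j$ and $f_j\le0$, we get for $j\in L$

$$f_j+g_j^Tq=f_j+(1-\tau)v_j-\tau\|d_0\|\le-\tau\|d_0\|.\qquad ∎$$

**Lemma 2** Let $U$ be as in Lemma 1, and let $\delta>0$. There is $\bar\lambda\in\{1,\frac12,\frac14,\dots\}$ which satisfies (5) and (6) at every $x\in U$ with $\sigma\ge\delta$.

**Proof** Over these points, $q$ and $M$ are bounded by Lemma 1. So (8) gives a constant $c>0$ with $f_j+g_j^Tq\le-c$ for $j\in L$. The gradients are uniformly continuous on bounded sets, so the mean value theorem gives

$$f_j(x+\lambda q)=f_j+\lambda g_j^Tq+o(\lambda),\qquad j=0,\dots,m,$$

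uniformly in $x$. For $0<\lambda\le1$ it follows, again uniformly, that

$$\begin{aligned}
f_0(x+\lambda q)-f_0-\alpha\lambda g_0^Tq&\le-(1-\alpha)\theta\delta\lambda+o(\lambda),\\
f_j(x+\lambda q)\le\lambda(f_j+g_j^Tq)+o(\lambda)&\le-c\lambda+o(\lambda),&&j\in L,\\
f_j(x+\lambda q)&\le-\bar\varepsilon+O(\lambda),&&j\in I\setminus L.
\end{aligned}\tag{9}$$

All the right-hand sides are negative for small $\lambda$. ∎

**Theorem 2** Under A1–A3, every step of Algorithm A can be carried out. The algorithm either stops at a KKT point of (1), or produces an infinite sequence all of whose accumulation points are KKT points of (1).

**Proof** Lemma 1 with $x^*=x^k$ shows that Step 1 ends. By Theorem 1, the algorithm stops exactly at KKT points. Otherwise $\sigma_k>0$, and Lemma 2 with $\delta=\sigma_k$ shows that Step 3 ends.

Let $x^k\to x^*$ for $k\in K$. Then $x^*\in X$, and we may assume that $x^k\in U$ for all $k\in K$. By (5) and (8), the sequence $f_0(x^k)$ decreases. It therefore converges to $f_0(x^*)$, and

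$$\alpha\theta\lambda_k\sigma_k\le f_0(x^k)-f_0(x^{k+1})\to0.$$

Fix $\delta>0$. By Lemma 2, each $k\in K$ with $\sigma_k\ge\delta$ has $\lambda_k\sigma_k\ge\bar\lambda\delta$, so there are only finitely many such $k$. Thus $R(x^k,u^k)=\sigma_k\to0$ along $K$. The bounded sequence $\{u^k\}_{k\in K}$ has an accumulation point $u^*\in R^m$, and $R(x^*,u^*)=0$ by continuity. ∎

## 4. Linear Constraints

For affine constraints, [6] proposes a simplified Algorithm B. It takes $L=I(x^k)$ and $q=d_0$. Its line search starts from the largest feasible step (from $1$ if no constraint limits the step) and halves it until (5) holds. Theorem 3 of [6], stated without a written proof, asserts the conclusion of Theorem 2 for this algorithm. Wolfe's example [3] shows that the assertion is false, even with bounded iterates.

**Example 1** Take

$$f_0(x)=\tfrac43(x_1^2-x_1x_2+x_2^2)^{3/4}-x_3,\qquad f_j(x)=-x_j\quad(j=1,2,3).$$

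Assumptions A1–A3 hold. Given $\alpha\in(0,1)$, start from $x=(0,a,z)^T$ with $z>0$ and $0<a\le(1-\alpha)/(5\alpha)$. Then

$$L=\{1\},\qquad g_0=(-\sqrt a,\ 2\sqrt a,\ -1)^T,\qquad u_1=v_1=-\sqrt a,\qquad d_0=-g_0.$$

The largest feasible step is $t=\sqrt a/2$, and it leads to $(a/2,0,z+t)^T$. It lowers $f_0$ by more than $t$, while (5) asks only for a decrease of $\alpha t(1+5a)\le t$. So it is accepted.

By symmetry in $x_1$ and $x_2$, the same computation repeats with $a$ halved each time. The iterates converge to

$$x^*=\Big(0,\ 0,\ z+\tfrac{\sqrt a}{2}\sum_{i\ge0}2^{-i/2}\Big)^T.$$

There $g_0=(0,0,-1)^T$ and the third constraint is inactive, so $x^*$ is not a KKT point.

The simplification $q=d_0$ is valid if Steps 1 and 3 of Algorithm A are retained.

**Theorem 3** Suppose that A1–A3 hold and that $f_1,\dots,f_m$ are affine. Then Theorem 2 remains true when (4) is replaced by $q=d_0$.

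**Proof** We have $g_0^Tq=-\sigma\le-\theta\sigma$. For $j\in L$ and $0<\lambda\le1$,

$$f_j(x+\lambda q)=f_j+\lambda v_j\le(1-\lambda)f_j\le0.$$

Use this in place of the second line of (9), the only place where the second estimate in (8) is needed. The rest of the proofs of Lemma 2 and Theorem 2 is unchanged. ∎

## 5. An Example with Discontinuous Directions

Relation (13) of [6] asserts that, along a convergent subsequence with a fixed working set, $d_0^k$ tends to the vector $d_0$ formed at the limit with that set. The following run of Algorithm A contradicts it.

**Example 2** Let $n=m=1$, $f_0(x)=x^2/2$ and $f_1(x)=x-\frac14$. Choose $\varepsilon_0=\frac12$, $\alpha=\frac34$, any $\theta\in(0,1)$, and $x^1=-\frac14$. For $-\frac14\le x<0$ we find

$$L=\{1\},\qquad u=-x>0,\qquad d_0=\tfrac14-x,\qquad q=\theta d_0>0,$$

and (5) reads $\lambda q\le-x/2$. So the iterates increase and stay negative. By Theorem 2 they converge to the only KKT point, $x^*=0$. Hence $d_0^k\to\frac14$, whereas $u=v=d_0=0$ at $x^*$ with the same working set.

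In this run $\|d_0^k\|$ never becomes small, although $\sigma_k\to0$. In general, the proof of Theorem 2 shows that $\sigma_k\to0$ along every convergent subsequence. Under A1–A3, a stopping test $\sigma_k\le\eta$ with $\eta>0$ is therefore met after finitely many iterations whenever the iterates are bounded.
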